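# Random Initialization in Sparse PCA: A Phase Transition for AMP at Density One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undamped Bayes approximate message passing (AMP) for Gauss–Bernoulli sparse PCA with $N$ rows, fixed rank $r$ and density $\rho$, started from Gaussian noise of amplitude $\epsilon\le1$. The noise variance $\Delta$ is below the spectral threshold $\rho^2$, so ordinary PCA finds the signal and AMP is expected to find it too. We prove that for fixed $\epsilon$ this depends on the density. If $\rho\ge1/2$, then at every rank AMP reaches a constant overlap with the signal in $O(\log N)$ iterations. If $\rho<1/2$, then for every such $\Delta$, however small, and every sufficiently large rank, the overlap remains vanishing for order $\sqrt N$ iterations. The same failure occurs in rank one when $\rho$ is small and $C\rho^3\log^2(1/\rho)\le\Delta\le(1-\delta)\rho^2$. Both failures persist whenever $\epsilon\sqrt N\to\infty$, while for $\epsilon\sqrt N\to0$ AMP reaches a constant overlap at every rank and density.

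## I. INTRODUCTION

Consider the symmetric matrix
$$Y=\frac1{\sqrt N}XX^\top+W. \tag{1}$$
The rows of $X\in\mathbb R^{N\times r}$ are independent. Each is zero with probability $1-\rho$ and standard Gaussian otherwise, where $0<\rho<1$. The noise $W$ has independent centered Gaussian entries on and above the diagonal, of variance $\Delta$ off the diagonal and $2\Delta$ on it. We fix $r,\rho,\Delta$, let $N\to\infty$, and assume throughout that
$$\lambda:=\rho^2/\Delta>1.$$
This is the easy phase, in which the top eigenvectors of $Y$ are correlated with $X$ [3].

Lesieur, Krzakala and Zdeborová [1] analyze (1) with an AMP algorithm, recalled in Section II-A. They start it from a small random $a^0\in\mathbb R^{N\times r}$ and predict that it finds the signal whenever $\lambda>1$. The prediction comes from the state evolution of $M=X^\top a/N$ and $Q=a^\top a/N$, started at a small point of the Nishimori line $M=Q$.

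A random start is not on that line. If $a^0$ has independent $\mathcal N(0,\epsilon^2)$ entries, then $Q\approx\epsilon^2I$, while $M$ is of order $\epsilon/\sqrt N$. Both grow at the same rate at first, so the iteration becomes nonlinear while $M$ is still negligible. This raises two questions. (Q1) Does AMP find the signal after that? (Q2) If it does not, how small must $\epsilon$ be?

Write $\langle U,V\rangle=U^\top V/N$, and let $|\cdot|$ be the Euclidean or operator norm. We measure progress by the overlap
$$\omega_t=\big|\langle X,a^t\rangle\langle a^t,a^t\rangle^{-1/2}\big|.$$
If $\omega_t\to0$, then no estimator $a^tR$ with $R\in\mathbb R^{r\times r}$ has asymptotically smaller mean squared error than zero. The amplitude $\epsilon\in(0,1]$ may depend on $N$. We say that:

- AMP *is trapped* if $\max_{t\le c\sqrt N}\omega_t\to0$ in probability for some $c>0$;
- AMP *escapes* if $\mathbb P(\max_{t\le C\log N}\omega_t\ge c)\to1$ for some $c,C>0$.

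**Theorem 1.** *Let $\Delta<\rho^2$.*

*(a) If $\rho\ge1/2$, AMP escapes for every $r\ge1$ and every $\epsilon$.*

*(b) If $\rho<1/2$, there is $r_0(\rho,\Delta)$ such that AMP is trapped for every $r\ge r_0$, provided $\epsilon\sqrt N\to\infty$.*

**Theorem 2.** *Let $r=1$ and $\epsilon\sqrt N\to\infty$. There is an absolute constant $C$ such that, for every $\delta>0$ and all $\rho\le\rho_0(\delta)$, AMP is trapped whenever $C\rho^3\log^2(1/\rho)\le\Delta\le(1-\delta)\rho^2$.*

**Theorem 3.** *If $\epsilon\sqrt N\to0$, AMP escapes for every $r$, every $\rho$ and every $\Delta<\rho^2$.*

Escape means weak recovery at some iteration. We do not prove that AMP then converges to the minimal error.

### A. Motivation and background

AMP for low-rank estimation was developed in [4], [5], [6], [1], [2], and the formula for the minimal error conjectured in [1] is now a theorem [7]. AMP is also the usual benchmark for efficient estimation; see [8] for its optimality among low-degree polynomials in rank one. For zero-mean priors, rigorous guarantees usually rely on side information or on a spectral initialization [9].

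The closest work is that of Li, Fan and Wei [10], who ask whether spectral initialization is necessary. For a rank-one $\pm1$ signal, in a range of signal strengths above the threshold, they show that it is not. Their AMP tunes its denoiser differently from [1], and it succeeds from a random start. Chen, Shen and Xu [11] find the recovery thresholds of randomly initialized Bayes AMP for phase retrieval. Convergence problems of AMP have been studied for matrices with non-zero mean [12] and for mismatched models [13]. In Theorems 1 and 2 the prior and the noise are exactly matched, and the start alone causes the failure. To our knowledge, neither this failure nor the threshold $\rho=1/2$ has been observed before.

Technically, we use the Gaussian conditioning of [14], [15]. From Li and Wei [16] we take the splitting of an iterate into a Gaussian part and a residual in the span of earlier iterates. A noisy linear recursion for a tiny overlap, as in Lemma 5, appears in [10]. The residual bounds of [16] involve the mean square derivative of the normalized denoiser. At zero overlap this exceeds one, by the Poincaré inequality. We show that only the mean derivative matters in this regime, and that quantity is at most one.

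## II. FROM AMP TO STATE EVOLUTION AT VANISHING OVERLAP

### A. AMP

Let $a^{-1}=0$, and let $a^0$ have i.i.d. $\mathcal N(0,\epsilon^2)$ entries independent of $(X,W)$. With $\mu$ indexing rows, the algorithm is
$$Q^t=\langle a^t,a^t\rangle,\qquad A^t=\frac{Q^t}\Delta,\qquad B^t=\frac{Ya^t}{\Delta\sqrt N}-\frac{a^{t-1}\bar v^t}{\Delta},$$
$$a^{t+1}_\mu=f(A^t,B^t_\mu),\qquad \bar v^{t+1}=\frac1N\sum_\mu\partial_Bf(A^t,B_\mu^t).$$
The Onsager term carries the standard time index, as in [2]; it is printed with index $t-1$ in [1]. Put $\sigma(s)=1/(1+e^{-s})$ and $h=\log\frac\rho{1-\rho}$. The Bayes denoiser is $f(A,B)=\hat\rho(A,B)(I+A)^{-1}B$, where
$$\hat\rho(A,B)=\sigma\Big(h+\tfrac12B^\top(I+A)^{-1}B-\tfrac12\log\det(I+A)\Big).$$

We normalize the iteration by setting
$$G=\frac W{\sqrt{\Delta N}},\qquad u^t=a^t(Q^t)^{-1/2},\qquad z^t=B^t(A^t)^{-1/2},\qquad m_t=\frac{\langle X,u^t\rangle}{\sqrt\Delta}.$$
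Thus $\omega_t=\sqrt\Delta\,|m_t|$. Define also
$$\psi_t(z)=\hat\rho\big(A^t,(A^t)^{1/2}z\big)z,\qquad H_t=(A^t)^{1/2}(I+A^t)^{-1},\qquad R_t=H_t(Q^{t+1})^{-1/2}.$$
Apply $\psi_t$ row by row, write $\psi_t'$ for its Jacobian, and let a bar denote the average over rows. The algorithm becomes
$$z^t=Gu^t+Xm_t-u^{t-1}b_t,\qquad u^{t+1}=\psi_t(z^t)R_t,\qquad b_{t+1}=\overline{\psi_t'(z^t)}^{\,\top}R_t, \tag{2}$$
with no Onsager term at $t=0$. Finally, write $A^t=q_t(I+D_t)$ with $q_t$ scalar and $\operatorname{Tr}D_t=0$.

### B. State evolution

For $q\ge0$ put $\tau=q/(1+q)$ and
$$p=\sigma\Big(h+\tfrac\tau2\chi^2-\tfrac r2\log(1+q)\Big).$$
Let $\mathbb E_n$ be the expectation when $\chi^2$ is chi-squared with $n$ degrees of freedom. For $Z\sim\mathcal N(0,I_r)$ we have $\mathbb E[F(|Z|^2)Z_1^2]=\mathbb E_{r+2}F$ and $\mathbb E[F(|Z|^2)Z_1^2Z_2^2]=\mathbb E_{r+4}F$. Set $j=\mathbb E_{r+2}p$ and $k=\mathbb E_{r+2}p^2$, and define
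$$\Psi=\frac{qk}{\Delta(1+q)^2},\qquad\gamma=\frac j{\sqrt k},\qquad\theta=\sqrt\lambda\,\gamma,\qquad\Lambda=\theta\sqrt{\frac q\Psi}=\rho(1+q)\frac jk,$$
$$\zeta=1-2\tau+2\tau(1-\tau)\frac{\mathbb E_{r+4}[p^2(1-p)]}k.$$
For $r=1$ we set $\zeta=0$ instead.

These functions of $q$ have the following roles. The map $\Psi$ updates $q_t$. The factors $\theta$, $\Lambda$ and $\zeta$ multiply the overlap, the ratio of $M$ to $Q$, and the anisotropy $D_t$, respectively. We have $\Psi\le1/(4\Delta)$ and $\Psi(q)=\lambda q(1+O(q))$. Also $\gamma(0)=\Lambda(0)=1$, and $\gamma(q)<1$ for $q>0$.

Orthogonalize the iterates into $E_t=[e_0,\dots,e_t]$, so that $\langle E_t,E_t\rangle=I$ and
$$u^t=E_{t-1}\alpha_t+e_tS_t,\qquad\alpha_t=\langle E_{t-1},u^t\rangle,\qquad S_t=(I-\alpha_t^\top\alpha_t)^{1/2}.$$
Let $\Pi_t$ project on the columns of $E_t$. Given the past, the compression of $G$ to the orthogonal complement of $E_{t-1}$ is still a GOE matrix. After enlarging the probability space, there are therefore standard Gaussian matrices $g_t\in\mathbb R^{N\times r}$ with
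$$(I-\Pi_t)Ge_t=(I-\Pi_t)g_t,\qquad\langle e_t,Ge_t\rangle=\frac{\langle e_t,g_t\rangle+\langle g_t,e_t\rangle}{\sqrt2}. \tag{3}$$
Here $g_t$ is independent of the $\sigma$-field $\mathcal F_t$ generated by $X,a^0,g_0,\dots,g_{t-1}$, and $a^t,b_t$ are $\mathcal F_t$-measurable. Put $\Gamma_t=[g_0,\dots,g_t]$ and
$$\beta_t=\langle\Gamma_{t-1},u^t\rangle-\langle E_{t-1},u^{t-1}\rangle b_t,\qquad\kappa_t=|\beta_t|+|m_t|+|\alpha_t|+|D_t|,$$
with $\alpha_0=\beta_0=0$. For a fixed $L\ge1$ let
$$\eta_t=\sqrt{(t+L)/N},\qquad\mathcal E_t=\eta_t+\kappa_t^2.$$

Call $t$ *regular* if $q_s\le2/\Delta$ for all $s\le t$ and $\sum_{s\le t}(\kappa_s^2+\eta_s^2)\le c_0$, where $c_0$ is a small constant. Regularity is determined by $\mathcal F_t$ and implies $t\le\sqrt N$. We stop the construction at the first time that is not regular, and use fresh Gaussians afterwards. Unless stated otherwise, constants depend only on $r,\rho,\Delta$.

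**Proposition 4.** *With probability at least $1-Ce^{-L}-o(1)$, we have $\kappa_0\le C\eta_0$ and $q_0=(1+O(\eta_0))\epsilon^2/\Delta$, and at every regular time*
$$|\beta_{t+1}|\le\gamma(q_t)|\beta_t|+C\mathcal E_t, \tag{4}$$
$$\big||m_{t+1}|-\theta(q_t)|m_t|\big|\le C(|\beta_t|+\mathcal E_t), \tag{5}$$
$$|\alpha_{t+1}|\le\gamma(q_t)|\alpha_t|+C(|\beta_t|+|m_t|+\mathcal E_t), \tag{6}$$
$$|D_{t+1}|\le|\zeta(q_t)||D_t|+C(|\beta_t|+|m_t|+|\alpha_t|+\mathcal E_t), \tag{7}$$
$$q_{t+1}=\Psi(q_t)\big(1+O(\kappa_t+\eta_t)\big). \tag{8}$$

### C. Proof of Proposition 4

Write $\|V\|_n=(N^{-1}\sum_\mu|V_\mu|^n)^{1/n}$. At a regular time, $\psi_t$ is odd and has bounded first and second derivatives. Indeed, $T=A^t(I+A^t)^{-1}$ has norm at most 1 and condition number at most 3. Every term of these derivatives that grows with $z$ carries a factor $\sigma'$ or $\sigma''$, which is $O(e^{-z^\top Tz/2})$. Also $\hat\rho\ge c$. Define
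$$J_t=\mathbb E_Z\psi_t'(Z)=\mathbb E_Z[Z\psi_t(Z)^\top],\qquad\Sigma_t=\mathbb E_Z[\psi_t(Z)\psi_t(Z)^\top],$$
$$d_t=\Gamma_{t-1}\alpha_t+E_{t-1}\beta_t+Xm_t,\qquad\varphi_t=\psi_t(g_t+d_t).$$
The matrices $J_t,\Sigma_t,d_t$ are $\mathcal F_t$-measurable. Moreover $J_t=j(q_t)I+O(|D_t|)$ and $\Sigma_t=k(q_t)I+O(|D_t|)$.

*Step 1: concentration.* Let $K_t=\langle\Gamma_t,E_t\rangle$. Let $\mathcal T_t$ be its block lower triangular part, made of the blocks $\langle g_s,e_{s'}\rangle$ with $s\ge s'$. These blocks have independent $\mathcal N(0,1/N)$ entries.

With probability $1-o(1)$ we have $\|X\|_4\le C$. We claim that, for each $t$, the following statements hold outside an event of probability $Ce^{-t-L}$ when $t$ is regular.

1. The matrices $\langle X,X\rangle-\rho I$, $\langle X,\Gamma_t\rangle$, $\langle\Gamma_t,\Gamma_t\rangle-I$ and $\mathcal T_t$ are $O(\eta_t)$.
2. For $V\in\{X,\Gamma_{t-1},E_t\}$, we have $\langle V,\varphi_t-\mathbb E[\varphi_t|\mathcal F_t]\rangle=O(\eta_t)$.
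3. Up to errors $O(\eta_t)$,
$$\langle g_t,\varphi_t\rangle=\overline{\psi_t'(g_t+d_t)}^{\,\top},\qquad\overline{\psi_t'(g_t)}=J_t,\qquad\langle\psi_t(g_t),\psi_t(g_t)\rangle=\Sigma_t.$$
4. For $V=\Gamma_t$ and for $V=[a^0/\epsilon,\psi_0(g_0),\dots,\psi_{t-1}(g_{t-1})]$, we have $\|Vv\|_4\le C$ for all unit vectors $v$.

Item 1 consists of standard bounds for sub-Gaussian matrices. The same bounds for $a^0/\epsilon$ give the claims on $\kappa_0$ and $q_0$.

For items 2 and 3, condition on $\mathcal F_t$, on the event that the matrices $\langle V,V\rangle$ of item 2 are bounded. Item 2 is Gaussian concentration for Lipschitz functions, together with a net of size $e^{C(t+1)}$. Item 3 follows from Stein's identity and Bernstein's inequality. For its first relation, split off the Gaussian term $\langle g_t,\psi_t(d_t)\rangle$, whose entries have variance at most $\|d_t\|_2^2/N$. The remaining summands are uniformly sub-exponential.

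For item 4, set $\psi_s=0$ after the stopping time. For fixed unit vectors $y$ and $v$, the quantity $y^\top Vv$ is a sum of conditionally sub-Gaussian martingale differences with total variance proxy $C$. Nets and a union bound show that, for all $n$, every $n$-row submatrix of $V$ has squared norm at most $C(n\log(eN/n)+t+L)$. The $n$-th largest squared entry of $Vv$ is therefore at most $C(\log(eN/n)+(t+L)/n)$. Squaring and summing over $n$ gives $C(N+(t+L)^2)\le CN$.

We take a union bound over $t$ and work on the resulting event.

*Step 2: decomposition.* By (3) and the symmetry of $G$, we have $\langle E_t,GE_t\rangle=K_t+K_t^\top+O(|\mathcal T_t|)$. Hence
$$GE_t=(I-\Pi_t)\Gamma_t+E_t\langle E_t,GE_t\rangle=\Gamma_t+E_t\big(K_t+O(\eta_t)\big).$$
Multiply by $\langle E_t,u^t\rangle$ and use $\langle g_t,u^t\rangle=O(\eta_t)$. Then (2) gives
$$z^t=g_tS_t+d_t+E_t\,O(\eta_t). \tag{9}$$
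Since $|S_t-I|\le|\alpha_t|^2$, it follows that $\|z^t-g_t-d_t\|_2\le C\mathcal E_t$, and
$$\langle\psi_t(z^t),\psi_t(z^t)\rangle=\Sigma_t+O(|\beta_t|+|m_t|+|\alpha_t|+\mathcal E_t). \tag{10}$$
The identity $\langle u^{t+1},u^{t+1}\rangle=I$ now shows that $R_t=k(q_t)^{-1/2}\Omega_t+O(\kappa_t+\eta_t)$ for an orthogonal matrix $\Omega_t$. Put $F_t=J_tR_t$. Using item 3,
$$F_t=\gamma(q_t)\Omega_t+O(\kappa_t+\eta_t),\qquad b_{t+1}=F_t+O(\kappa_t+\eta_t). \tag{11}$$

*Step 3: delocalization.* Let $n_t=\sup_{|v|=1}\|E_tv\|_4$. We show that $n_t\le C$. Write $U_t=[u^0,\dots,u^t]=E_t\mathcal A_t$. Summing over block columns gives $|\mathcal A_t-I|\le C\sqrt{c_0}\le1/2$. By (9) and item 4, for $s<t$,
$$\|u^{s+1}-\psi_s(g_s)R_s\|_4\le C(1+n_s)(\kappa_s+\eta_s).$$
Item 4 and Cauchy–Schwarz then give
$$n_t\le2\sup_{|v|=1}\|U_tv\|_4\le C+C\sqrt{c_0}\,\big(1+\max_{s<t}n_s\big).$$
For small $c_0$, induction proves $n_t\le C$. In particular $\|d_t\|_4\le C\kappa_t$.

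*Step 4: the recursions.* Oddness and Taylor's formula give $\|\mathbb E[\varphi_t|\mathcal F_t]-d_tJ_t\|_2\le C\|d_t\|_4^2\le C\kappa_t^2$. With item 2, this yields
$$\langle V,u^{t+1}\rangle=\langle V,d_t\rangle F_t+O(\mathcal E_t),\qquad V\in\{X,\Gamma_{t-1},E_t\}. \tag{12}$$

Take $V=X$. Since $\langle X,d_t\rangle=\rho m_t+O(|\beta_t|+\eta_t)$, we obtain (5) from (11).

Take $V=E_t$. Since $|\langle E_t,d_t\rangle|\le(1+C\eta_t)|\alpha_t|+|\beta_t|+C|m_t|$, we obtain (6).

Take $V=\Gamma_{t-1}$. The first $t$ blocks of $\beta_{t+1}$ equal
$$(\alpha_t+K_{t-1}\beta_t)F_t-\alpha_tb_{t+1}+O(\mathcal E_t)=K_{t-1}\beta_tF_t+O(\mathcal E_t).$$
Its last block is $\langle g_t,u^{t+1}\rangle-S_tb_{t+1}$. This is $O(\mathcal E_t)$ by (2), the first relation of item 3, and the bound on $z^t-g_t-d_t$. Since $|K_{t-1}|\le1+C\eta_t$, we obtain (4).

It remains to study $A^{t+1}=\Delta^{-1}H_t\langle\psi_t(z^t),\psi_t(z^t)\rangle H_t$. Expand to first order in the traceless matrix $D_t$. The term $\log\det(I+A^t)$ does not change. The matrix $T$ changes by $\tau(1-\tau)D_t$, and $H_t^2$ changes by the factor $I+(1-2\tau)D_t$. For traceless symmetric $D$ we have $\mathbb E[F(|Z|^2)(Z^\top DZ)ZZ^\top]=2\mathbb E_{r+4}[F]D$. Therefore, uniformly in $0<q_t\le2/\Delta$,
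$$\Delta^{-1}H_t\Sigma_tH_t=\Psi(q_t)\big(I+\zeta(q_t)D_t+O(|D_t|^2)\big).$$
Together with (10) and $|H_t|^2\le C\Psi(q_t)$, this proves (7) and (8). ∎

### D. The first iterations

To prove escape we must exclude an accidental cancellation of the initial overlap.

**Lemma 5.** *Suppose $\epsilon^2/\Delta\to q_0^\circ\ge0$, and let $q^\circ_{t+1}=\Psi(q_t^\circ)$. For fixed $t$, the matrix $\sqrt Nm_t$ converges in law to a matrix with i.i.d. centered Gaussian entries of variance at least $(\rho/\Delta)\prod_{s<t}\theta(q_s^\circ)^2$.*

*Proof.* Proposition 4 gives $\kappa_t=O_P(N^{-1/2})$ and $q_t\to q_t^\circ$. From its definition, $R_t\to k(q_t^\circ)^{-1/2}I$. By (9), up to an error $O_P(1/N)$ in $\|\cdot\|_4$, we have $z^t-g_t=Vv$. Here $V=[X,\Gamma_{t-1},E_t]$ is $\mathcal F_t$-measurable, $\|V\|_4=O_P(1)$, and $v=O_P(N^{-1/2})$.

Expand $\langle X,\psi_t(z^t)\rangle$ around $g_t$. The second-order remainder is $O_P(1/N)$. In the first-order term, Chebyshev's inequality given $\mathcal F_t$, applied to each of the finitely many coefficients of $v$, replaces $\psi_t'(g_{t,\mu})$ by $J_t$ at a cost $O_P(1/N)$. Both $\langle X,\Gamma_{t-1}\rangle$ and $\langle X,E_t\rangle=\sqrt\Delta\,[m_0,\dots,m_t]\mathcal A_t^{-1}$ are $O_P(N^{-1/2})$. Hence
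$$\sqrt Nm_{t+1}=\theta(q_t^\circ)\sqrt Nm_t+\sqrt{\frac N{\Delta k(q_t^\circ)}}\,\langle X,\psi_t(g_t)\rangle+o_P(1).$$
By the central limit theorem given $\mathcal F_t$, the second term converges to a matrix with i.i.d. $\mathcal N(0,\rho/\Delta)$ entries, independent of the past. The matrix $\sqrt Nm_0$ has that same limit law. The claim follows by induction. ∎

## III. ANALYSIS OF THE STATE EVOLUTION

Let $\bar q=2\sup\Psi$. For every small enough $q_*>0$, we have $\Psi(q)\ge\sqrt\lambda\min(q,q_*)$ on $(0,2/\Delta]$. Fix such a $q_*$ with $\theta>1$ on $[0,q_*]$. After decreasing $c_0$, (8) gives at regular times
$$\lambda^{1/4}\min(q_t,q_*)\le q_{t+1}\le\bar q. \tag{13}$$
Thus $q_t$ grows geometrically until it enters $[q_*,\bar q]$, and then stays there.

### A. The trapped phase

**Proposition 6.** *Suppose that some continuous $w:(0,\bar q]\to(0,\infty)$ satisfies*
$$\theta(q)w(q)<w(\Psi(q))\quad\text{and}\quad|\zeta(q)|<1\qquad\text{for }0<q\le\bar q. \tag{14}$$
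*If $\epsilon\sqrt N\to\infty$, then with probability at least $1-Ce^{-L}-o(1)$,*
$$\omega_t\le C(\eta_t+\eta_0/\epsilon)\qquad\text{for all }t\le c\sqrt N.$$
*In particular, AMP is trapped.*

*Proof.* Let $t_0$ be the first $t\ge1$ with $q_t\ge q_*$. We have $\kappa_1\le C\eta_0$ and $q_1\ge c\epsilon^2$.

For regular $1\le t<t_0$, inequalities (4)–(7) bound the vector $(|\beta_t|,|m_t|,|\alpha_t|,|D_t|)$ by a linear recursion with forcing $C\mathcal E_t$. Its matrix is constant and lower triangular, with diagonal $(1,\sqrt\lambda,1,1)$. The $n$-th power of this matrix has norm at most $C\lambda^{n/2}$, so
$$\kappa_t\le C\lambda^{t/2}\Big(\eta_0+\sum_{s<t}\lambda^{-s/2}\kappa_s^2\Big).$$
By induction, $\kappa_t\le2C\eta_0\lambda^{t/2}$ and $t$ is regular, as long as $t\le t_0$ and $\eta_0\lambda^{t/2}$ is below a small constant.

In this range the sum $\sum_{s<t}(q_s+\kappa_s+\eta_s)$ is bounded, by (13). Then (8) gives $q_t\ge c\epsilon^2\lambda^t$, and so $\lambda^{t/2}\le C/\epsilon$. Since $\eta_0/\epsilon\to0$, the range includes $t_0$. We conclude that
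$$\max_{t\le t_0}\kappa_t\le C\eta_0/\epsilon,\qquad\sum_{t\le t_0}\kappa_t^2=o(1).$$

On the compact interval $[q_*,\bar q]$, the functions $\gamma$, $|\zeta|$ and $\theta w/(w\circ\Psi)$ are at most $1-4\delta$ for some $\delta>0$. For $t\ge t_0$ and a small constant $\varsigma>0$, put
$$\mathcal N_t=|\beta_t|+\varsigma\frac{|m_t|}{w(q_t)}+\varsigma^2|\alpha_t|+\varsigma^3|D_t|.$$
This is comparable to $\kappa_t$. Choose $\varsigma$ so small that the off-diagonal terms of (5)–(7) contribute at most $\delta\mathcal N_t$. While $t$ is regular and $\kappa_t+\eta_t$ is small, (4)–(8) and the continuity of $w$ give
$$\mathcal N_{t+1}\le(1-2\delta)\mathcal N_t+C\mathcal E_t\le(1-\delta)\mathcal N_t+C\eta_t.$$
Hence $\kappa_t\le C\big((1-\delta)^{t-t_0}\eta_0/\epsilon+\eta_t\big)$. This bound is $o(1)$, and it keeps $\sum_{s\le t}(\kappa_s^2+\eta_s^2)\le Ct^2/N+o(1)$. The induction therefore continues up to $t=c\sqrt N$. Letting $L\to\infty$ shows that AMP is trapped. ∎

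### B. Escape

**Proposition 7.** *If $\Lambda>1$ and $|\zeta|\le1$ on $(0,2/\Delta]$, then AMP escapes for every $\epsilon$.*

We prove this together with Theorem 3. Passing to subsequences, we may assume that $\epsilon$ converges. In both cases we use an interval $\mathcal I$, a positive continuous function $w$ on $[0,2/\Delta]$, and $\delta\in(0,1)$ such that
$$\theta w\ge(1+4\delta)\,w\circ\Psi,\qquad|\zeta|\le1+\delta/2\qquad\text{on }\mathcal I. \tag{15}$$

For Proposition 7, take $\mathcal I=[0,2/\Delta]$ and $w=\max(q,q_*)^{1/2}$. The ratio $\theta w/(w\circ\Psi)$ equals $\Lambda$ for $q\ge q_*$. It is at least $\min(\theta,\Lambda)$ for $0<q<q_*$, and it equals $\sqrt\lambda$ at $0$. Compactness gives (15).

For Theorem 3, take $w=1$, choose $\delta$ with $1+4\delta<\sqrt\lambda$, and take $\mathcal I=[0,q_*]$ with $q_*$ small enough.

Put $P_t=|m_t|/w(q_t)$. Fix $L$, and then a large integer $t_1$. By (15), the variance in Lemma 5 at time $t_1$ is at least $c(1+4\delta)^{2t_1}$. Therefore
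$$P_{t_1}\ge(1+\delta)^{t_1}/\sqrt N$$
with limiting probability arbitrarily close to one when $t_1$ is large. On the event of Proposition 4, $\kappa_s=O(N^{-1/2})$ for $s\le t_1$, with a constant depending on $t_1$ and $L$.

Let $c_1$ be a small constant. We claim that, for $t\ge t_1$, as long as $P_t\le c_1$ and $q_t\in\mathcal I$,
$$|\beta_t|\le P_t,\qquad|\alpha_t|\le P_t^{3/4},\qquad|D_t|\le P_t^{2/3},\qquad P_{t+1}\ge(1+\delta)P_t. \tag{16}$$
The first three bounds hold at $t_1$ for large $N$. For the first, (4) gives $|\beta_{t_1}|\le C(t_1+L)^{3/2}/\sqrt N$.

Suppose the first three bounds hold from $t_1$ to $t$, and the fourth from $t_1$ to $t-1$. Then $\kappa_s\le CP_s^{2/3}$ for $t_1\le s\le t$, and $t=O(\log N)$. So $t$ is regular. Summing (4) and using the geometric growth of $P_s$, we get
$$\varrho_t:=\frac{|\beta_t|+\mathcal E_t}{P_t}\le\frac C{P_t}\sum_{s\le t}\mathcal E_s\le C\frac{(t+L)^{3/2}}{(1+\delta)^t}+CP_t^{1/3}. \tag{17}$$
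This is small when $t_1$ is large and $c_1$ is small. By (5),
$$|m_{t+1}|=\theta(q_t)|m_t|\big(1+O(\varrho_t)\big), \tag{18}$$
so (8) and (15) give $P_{t+1}\ge(1+\delta)P_t$. Next, (4), (6) and (7) give
$$|\beta_{t+1}|\le C\varrho_tP_t,\qquad|\alpha_{t+1}|\le P_t^{3/4}+CP_t,\qquad|D_{t+1}|\le(1+\delta/2)P_t^{2/3}+CP_t^{3/4}.$$
Since $(1+\delta)^{2/3}>1+\delta/2$, these imply the first three bounds at $t+1$ when $c_1$ is small. This proves (16).

In Proposition 7, $q_t$ never leaves $\mathcal I$. Hence $P_t>c_1$ for some $t\le C\log N$, where $c_1$ and $C$ do not depend on $L$ or $t_1$. This is escape.

In Theorem 3, we must also check that $q_t$ stays in $\mathcal I$. By (13), (16) and (17), the sums of $q_t$, $\varrho_t$, $\kappa_t$ and $\eta_t$ along the induction are bounded. Since $\Lambda=1+O(q)$, equations (8) and (18) give
$$\frac{|m_{t+1}|^2}{q_{t+1}}\ge c\,\frac{|m_{t_1}|^2}{q_{t_1}}\ge\frac{c(t_1)}{\epsilon^2N}\longrightarrow\infty.$$
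As $|m_{t+1}|\le C$, we have $q_{t+1}=o(1)$ throughout the induction. So AMP escapes. ∎

### C. Densities $\rho\ge1/2$

We show that for $h\ge0$, every $r$ and every $q>0$,
$$\Lambda(q)\ge1+\rho q,\qquad|\zeta(q)|\le1. \tag{19}$$
Theorem 1(a) then follows from Proposition 7.

Write $p=\sigma(\ell)$ and $\ell_0=\frac r2\log(1+q)-h$. Under $\mathbb E_n$, the density of $\ell$ is proportional to $(\ell+\ell_0)_+^{n/2-1}e^{-\ell/\tau}$. Since $p^2=e^\ell\sigma'(\ell)$ and $p-p^2=\sigma'(\ell)$,
$$\frac k{j-k}=e^h\,\frac{\mathbb E_{r+2}[e^s\sigma'(h+s)]}{\mathbb E_{r+2}[\sigma'(h+s)]},\qquad s=\ell-h.$$
The law of $s$ does not depend on $h$. Because $\sigma'$ is log-concave, the weight $\sigma'(h+s)$ moves to the left in likelihood-ratio order as $h$ increases. The last fraction is therefore non-increasing in $h$. The first claim of (19) is equivalent to $k/(j-k)\le e^h(1+q)$, so it suffices to prove it for $h=0$.

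Let $h=0$ and $y=q/(2+q)$. The claim now reads $2k/j-1\le y$. Let $\nu$ be the law of $\ell$ under $\mathbb E_{r+2}$, reweighted by $p$:
$$\nu(d\ell)\propto(\ell+\ell_0)_+^{r/2}\,e^{-\ell/(2y)}\operatorname{sech}(\ell/2)\,d\ell,\qquad\ell_0=r\operatorname{artanh}y\ge ry.$$
Then $2k/j-1=\nu[\tanh(\ell/2)]$, and we may assume that this is positive. Integration by parts gives
$$(r+2)y=\nu[\ell]+\ell_0+y\,\nu[\ell\tanh(\ell/2)]+y\ell_0\,\nu[\tanh(\ell/2)].$$
Hence $\nu[\ell]\le2y$.

For $0<\ell<\ell_0$, the log-ratio of the densities of $\nu$ at $\ell$ and at $-\ell$ is $r\operatorname{artanh}(\ell/\ell_0)-\ell/y$. It is convex and vanishes at $0$. So on $(0,\infty)$ the odd part of the density is non-positive up to some point $\ell_1$ and non-negative after it. The function $\ell/\tanh(\ell/2)$ is increasing on $(0,\infty)$ and at least 2. If $c_*$ is its value at $\ell_1$, then $\nu[\ell-c_*\tanh(\ell/2)]\ge0$. Thus $2\nu[\tanh(\ell/2)]\le\nu[\ell]\le2y$, as required.

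For the second claim of (19), let $r\ge2$. We always have $\zeta\ge1-2\tau>-1$. The identity $\mathbb E_{n+2}F-\mathbb E_nF=2\mathbb E_{n+2}F'$ gives
$$k=\mathbb E_{r+4}[p^2]-2\tau\,\mathbb E_{r+4}[p^2(1-p)].$$
Hence $\zeta\le1$ is equivalent to $(1+\tau)\mathbb E_{r+4}[p^2(1-p)]\le\mathbb E_{r+4}[p^2]$. It suffices to show $\mathbb E_{r+4}[p^2(2p-1)]\ge0$. Up to a positive factor, this expectation is
$$\int(\ell+\ell_0)_+^{r/2+1}e^{-\ell/q}\,\sigma'(\ell)\tanh(\ell/2)\,d\ell.$$
The factor $\sigma'(\ell)\tanh(\ell/2)$ is odd and positive for $\ell>0$. The remaining weight is at least as large at $\ell>0$ as at $-\ell$. This is clear for $\ell\ge\ell_0$. For $0<\ell<\ell_0$, the log-ratio is $(r+2)\operatorname{artanh}(\ell/\ell_0)-2\ell/q$, which is non-negative because $\ell_0\le rq/2$. ∎

### D. The limit of large rank

We prove Theorem 1(b) by verifying (14). In this subsection constants do not depend on $r$.

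From $p^2\le e^{\ell/2}$ we get
$$k\le2e^{h/2}\Big(1+\frac{q^2}{4(1+q)}\Big)^{-r/4}\le Ce^{-r\tau^2/20}.$$
Thus $\Psi\le\tau k/\Delta\le Cr^{-1/2}$. Every $q\le\bar q$ can therefore be written as $q=x\sqrt{2/r}$, with $x$ in a fixed interval $[0,x_+]$.

As $r\to\infty$, under both $\mathbb E_{r+2}$ and $\mathbb E_{r+4}$, the variable $\ell$ converges in law to $h+xg-x^2/2$, where $g\sim\mathcal N(0,1)$. This also holds along any convergent sequence of values of $x$. So the moments of $p$ converge, uniformly on $[0,x_+]$, to those of $\pi=\sigma(h+xg-x^2/2)$.

Put $\phi_x(s)=\mathbb E\,\sigma'(s+xg)$. A Gaussian change of measure gives
$$k_\infty:=\mathbb E\pi^2=e^h\phi_x(h+x^2/2),\qquad\mathbb E[\pi-\pi^2]=\phi_x(h-x^2/2).$$
The uniform limit of $\Lambda$ is therefore
$$\Lambda_\infty(x)=\rho+(1-\rho)\,\frac{\phi_x(h-x^2/2)}{\phi_x(h+x^2/2)}. \tag{20}$$
This formula explains the threshold. The function $\phi_x$ is even and strictly decreasing on $[0,\infty)$, as a convolution of two such functions. So for every $x>0$, the sign of $\Lambda_\infty(x)-1$ is the sign of $h$, that is, of $\rho-1/2$.

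Let $\rho<1/2$ and take $w(q)=q^{1/2+\xi}$. Then
$$\frac{\theta w}{w\circ\Psi}=\Lambda\Big(\frac q\Psi\Big)^\xi\longrightarrow\Lambda_\infty\Big(\frac\Delta{k_\infty}\Big)^\xi$$
uniformly. Near $x=0$ we have $k_\infty>\Delta$ and $\Lambda_\infty\le1$, so the limit is below one for every $\xi>0$. On the rest of $[0,x_+]$ we have $\Lambda_\infty\le1-c$, so the limit is below one when $\xi$ is small. This gives the first condition of (14) for large $r$.

Finally, $\mathbb E_{r+4}[p^2(1-p)]/k$ converges uniformly to $1-\mathbb E\pi^3/\mathbb E\pi^2\le1-c$. Hence $-1<\zeta(q)<1$ on $(0,\bar q]$ for large $r$. Proposition 6 now applies. ∎

### E. Rank one

We prove Theorem 2, again by verifying (14). Here $\zeta=0$, constants are absolute, and $\mathcal L=\log(1/\rho)$. Let $U$ have the Gamma law with shape $3/2$ and scale $q$. Reweighting by $e^\ell$ gives
$$j=e^h(1+q)\,\mathbb E\sigma(\ell_0-U),\qquad k=e^h(1+q)\,\mathbb E\sigma'(U-\ell_0).$$
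Hence $\bar q\le\rho/\Delta\le\rho^{-2}$, and $\ell_0$ is of order $\mathcal L$ on $(0,\bar q]$. The density of $U$ is at most $C/q$, so
$$\Lambda\Psi=\frac{\rho e^h}\Delta\,q\,\mathbb E\sigma(\ell_0-U)\le C\lambda\mathcal L. \tag{21}$$
We bound $\Lambda=\rho(1+q)\,\mathbb E\sigma(\ell_0-U)/\mathbb E\sigma'(U-\ell_0)$ in three ranges, for small $\rho$.

- For $q\le1/2$, we have $\mathbb E\sigma(\ell_0-U)\ge1-e^{-\ell_0}\mathbb Ee^U\ge1-C\rho$. With $k\ge j^2$, this gives $\Lambda\le1+C\rho$ and $\Psi/q\ge\lambda(1-C\rho)$.

- For $1/2\le q\le2$, we have $\sigma'(U-\ell_0)/\rho\to e^U/\sqrt{1+q}$ as $\rho\to0$. Fatou's lemma, along any convergent sequence of values of $q$, bounds the upper limit of $\Lambda$ by $(1-q^2)_+^{3/2}\le(3/4)^{3/2}$. So $\Lambda\le2/3$ in this range.

- For $q\ge2$, we have $\mathbb E\sigma(\ell_0-U)\le C(\ell_0/q)^{3/2}$. Restricting to $U\in[\ell_0,\ell_0+1]$ gives $\mathbb E\sigma'(U-\ell_0)\ge cq^{-3/2}\ell_0^{1/2}e^{-\ell_0/q}$. Thus $\Lambda\le C\rho q\mathcal Le^{\ell_0/q}$. This is at most $C\rho^{1/2}\mathcal L^{9/4}$ for $q\le\mathcal L$, and at most $C\rho q\mathcal L$ for $q\ge\mathcal L$.

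Choose $K=c/(\rho\mathcal L)$ with $c$ small, so that $\Lambda\min(1,K/q)\le2/3$ on $[1/2,\bar q]$. By (21), the assumption $\Delta\ge C\rho^3\mathcal L^2$ with $C$ large gives $\Lambda\Psi/K\le2/3$. Now take
$$w(q)=q^{-1/2}\min(q,K)\min(q,1)^{\sqrt\rho}.$$
Then
$$\frac{\theta w}{w\circ\Psi}\le\max\Big\{\Lambda\min\Big(1,\frac Kq\Big),\frac{\Lambda\Psi}K\Big\}\Big(\frac{\min(q,1)}{\min(\Psi,1)}\Big)^{\sqrt\rho}.$$

For $q\le1/2$, the right side is at most $(1+C\rho)\min\{2,\lambda(1-C\rho)\}^{-\sqrt\rho}$. Since $\lambda\ge1/(1-\delta)$, this is below one for $\rho\le\rho_0(\delta)$.

For $1/2\le q\le\bar q$, the bound $k\ge\sigma(-\ell_0)^2$ gives $\Psi\ge c\rho^4$. The right side is then at most $\frac23(c\rho^4)^{-\sqrt\rho}$, which is below one for small $\rho$. ∎

## IV. CONCLUSIONS

The stability of the trivial fixed point does not decide whether randomly initialized AMP finds the signal. When $\epsilon\gg N^{-1/2}$, the algorithm leaves that fixed point with vanishing overlap. It then amplifies or suppresses the signal according to the multiplier $\Lambda$. For $\rho\ge1/2$ this multiplier exceeds one at every rank. For $\rho<1/2$ its large-rank limit (20) is below one, and AMP is trapped at noise levels where PCA is almost exact.

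The formulas of [1] for the minimal error and for the state evolution on the Nishimori line are unaffected. Its simulations, which use a very small initialization at finite $N$, are consistent with Theorem 3. The limits $\epsilon\to0$ and $N\to\infty$ do not commute, and in the trapped regimes the crossover is at $\epsilon$ of order $N^{-1/2}$.

Several questions remain. We do not know the true lifetime of the trapped state, for which we prove the lower bound $c\sqrt N$. We have not analyzed damped versions of AMP, or the dynamics after escape. It would also be interesting to find the exact boundary of the trapped region at a given finite rank.
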